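# ON THE ESTIMATION OF A SUPPORT CURVE OF DISCONTINUOUS SHARPNESS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Suppose that a density vanishes at its support curve like the $\alpha(x)$th power of the distance to the curve, with a relative error of known polynomial order. Nothing is assumed about the function $\alpha$ except that its values lie in a known interval $[\alpha_0,\alpha_1]$, where $-1<\alpha_0<\alpha_1$. We find the minimax rate for estimating the curve, up to factors $n^{o(1)}$, for every Hölder smoothness and in every dimension. Its exponent is given by the exit law of a planar Brownian motion that jumps one unit whenever it meets a segment of length $\alpha_1-\alpha_0$. When $\alpha_1>1$, every such interval, however short, costs a power of $n$ relative to the rate of Hall, Nussbaum and Stern for smooth $\alpha$. A power of $n$ can be gained over the first-order rate of Härdle, Park and Tsybakov if and only if $\alpha_1-\alpha_0<\lceil(\alpha_1-1)/2\rceil$. Parallel results hold for the common endpoint of heterogeneous observations.

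KEYWORDS. Convergence rate, endpoint, Green potential, heterogeneous extremes, Mellin transform, support.

SHORT TITLE. Discontinuous sharpness

AMS SUBJECT CLASSIFICATION. Primary 62G05, 62G32; Secondary 62C20, 31A15.

## 1. INTRODUCTION

If a density behaves like $u^\alpha$ at distance $u$ from its upper endpoint, the sample maximum misses that endpoint by an amount of order $n^{-1/(\alpha+1)}$. For $\alpha>1$ one can do better by extrapolating from observations further inside the support. When the power law has relative error $O(u^\gamma)$, this leads to the rate $n^{-1/\Lambda_0}$, where
$$\Lambda_0=(\alpha+1+2\gamma)/(1+\gamma);$$
see Hall (1982).

Both rates have analogues for a support curve of smoothness $\tau$. Härdle, Park and Tsybakov (1995) obtained $n^{-\tau/\{\tau(\alpha+1)+1\}}$ under a first-order condition, namely a lower bound on the density. Hall, Nussbaum and Stern (1997) imposed the second-order condition and let the sharpness $\alpha$ be an unknown smooth function of position. They proved the lower bound $n^{-\tau/(\tau\Lambda_0+1)}$, and attained it for $\alpha>2$ and a limited range of $\tau$. Subsequent methods include those of Gijbels and Peng (2000), Hall and Van Keilegom (2009) and Girard, Guillou and Stupfler (2013). Jirak, Meister and Reiß (2014) adapted to an unknown Hölder continuous sharpness, at the first-order rate. In the univariate setting, Einmahl and He (2023) and He and Einmahl (2024) allowed very heterogeneous observations, under tail conditions on their average distribution.

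As far as we know, all improvements on the first-order rate rest on there being a single exponent that describes the tail of the data being pooled. That may fail. The firms below a production frontier, for instance, need not share a law of inefficiency merely because their inputs are similar. We ask how well the curve can be located when the sharpness is indeterminate in the full sense, so that $\alpha$ is an arbitrary function with values in $[\alpha_0,\alpha_1]$.

One might expect the answer to be one of the two known rates, evaluated at $\alpha_1$. In fact these are the two ends of a family of rates. With a $d$-dimensional abscissa the minimax rate is
$$n^{-\tau/(\tau\Lambda+d)+o(1)},\qquad \Lambda=\alpha_1+1-\frac{2\gamma p}{1-p+q},$$
where $p$ and $q$ describe how a Brownian motion with jumps leaves a strip. If $\alpha_1>1$ and the interval shrinks to the point $\alpha_1$, then $\Lambda$ tends to $\Lambda_0$, but only logarithmically. When the length of the interval reaches $\lceil(\alpha_1-1)/2\rceil$, and not before, extrapolation ceases to improve the exponent.

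Several of our tools are borrowed. The reduction to a Hellinger modulus follows Donoho and Liu (1991) and Hall, Nussbaum and Stern (1997). Estimation by pairwise tests goes back to Le Cam (1973) and Birgé (1983). Harmonic measure is known to govern the stability of analytic continuation (see Trefethen, 2020), and Polyanskiy and Wu (2019) used complex analysis to evaluate statistical moduli. Interpolation by Blaschke products is classical (see Fisher and Micchelli, 1980), and in Section 4 we use the Bergman kernel approximation of Demailly (1992). The feature particular to the present problem is a feedback. The power laws that conceal a shift of the boundary are shifted along with it, and must be concealed in turn. The jumps of the Brownian motion account for this.

Section 2 defines the exponent and the estimator, and states the upper bound. The matching lower bound is proved in Section 3, and the upper bound in Section 4.

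## 2. THE ESTIMATOR AND ITS MAIN PROPERTIES

**2.1 METHODOLOGY.** Fix an integer $d\ge1$ and numbers $\tau>0$, $\gamma>0$, $-1<\alpha_0<\alpha_1$ and $C\ge8/\min(1,\alpha_0+1)$. Let $\mathcal L$ be the class of Borel functions $\ell\ge0$ that vanish on $(-\infty,0]$ and satisfy
$$|\ell(u)-au^\alpha|\le Cu^{\alpha+\gamma},\qquad 0<u\le1, \tag{2.1}$$
for some $a\in[C^{-1},C]$ and $\alpha\in[\alpha_0,\alpha_1]$. Put $\mathcal I=[0,1]^d$. Let $\mathcal F$ be the class of probability densities on $\mathcal I\times\mathbb R$ of the form
$$f(x,y)=\ell_x\{g(x)-y\},\qquad \ell_x\in\mathcal L\ \text{ for each }x.$$
Here the derivatives of $g$ of orders $0,\dots,\lceil\tau\rceil-1$ are bounded by $C$, and those of the highest order are Hölder continuous with exponent $\tau-\lceil\tau\rceil+1$ and constant $C$. No continuity is asked of $a(x)$ or $\alpha(x)$. We observe $n$ independent pairs $(X_i,Y_i)$ with density $f$. The letters $c$ and $K$ denote positive constants, not necessarily the same at each appearance.

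To define the exponent, put
$$\Delta=\alpha_1-\alpha_0,\qquad m=(\alpha_1+1)/2,\qquad k=\lfloor\Delta\rfloor+1,$$
where $\lfloor\cdot\rfloor$ is the integer part. Note that $k<m$ if and only if $\Delta<\lceil(\alpha_1-1)/2\rceil$. In that case the segment $E=[0,\Delta]$ lies in the strip
$$\mathcal S=\{z\in\mathbb C:-\gamma<\operatorname{Re}z<m\}.$$
Let a particle move as a planar Brownian motion, except that whenever it is at a point $s\in E$ it jumps at once to $s+1$. It jumps again if it is still in $E$. Stop it when it leaves $\mathcal S$. Write $R$ for the real part of its final position and $J$ for the number of jumps. For the particle started at $0$, define
$$p=P(R=-\gamma),\qquad q=\mathbb E\chi(R),\qquad\text{where }\ \chi(x)=\min\Big\{1,\frac{(x-m)_+}{m-k}\Big\}.$$
If $k\ge m$, the initial jumps alone would take the particle out of the strip, and we put $p=q=0$. In both cases let
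$$\Lambda=\alpha_1+1-\frac{2\gamma p}{1-p+q},\qquad \rho=\frac{\tau}{\tau\Lambda+d}. \tag{2.2}$$

The estimator does not estimate $\alpha$. It uses scores that detect a shift whichever member of $\mathcal L$ generated the observation.

**Proposition 2.1.** *For each $\epsilon>0$ there are $\theta_0,c_0\in(0,\frac14)$ and bounded Borel functions $\psi_\theta$, $0<\theta\le\theta_0$, vanishing on $(\frac12,\infty)$, such that for all $\ell\in\mathcal L$,*
$$\int\{e^{\psi_\theta(u-\vartheta)}-1\}\,\ell(u)\,du\le-\theta^{\Lambda+\epsilon}\quad\text{if }|\vartheta|\le c_0\theta,$$
$$\int\{e^{-\psi_\theta(u-\vartheta)}-1\}\,\ell(u)\,du\le-\theta^{\Lambda+\epsilon}\quad\text{if }\theta\le\vartheta\le2\theta.$$

Divide $\mathcal I$ into cubes of side $h\asymp n^{-1/\{d+\tau(\Lambda+2\epsilon)\}}$. On a cube $Q$ with centre $x_Q$, the *candidates* are the polynomials in $(x-x_Q)/h$ of degree less than $\tau$ whose coefficients lie in $h^\tau\mathbb Z\cap[-C-1,C+1]$.

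Two candidates $P,P'$ are compared if $D=\sup_Q|P-P'|\ge K_1h^\tau$, where $K_1$ is a large constant. By equivalence of norms on polynomials, we can label them, and choose a cube $Q'\subset Q$ of volume at least $ch^d$, so that $\frac34D\le P'-P\le D$ on $Q'$. Put $\theta=\frac35D$. If $\theta\le\theta_0$, declare $P'$ the winner when
$$T=\sum_{i:\,X_i\in Q'}\psi_\theta\{P(X_i)-Y_i\}>0.$$
If $\theta>\theta_0$, declare $P'$ the winner when $Y_i>P(X_i)+\theta/2$ for some $X_i\in Q'$. In all other cases $P$ wins. On $Q$, let $\hat g$ be the first candidate, in a fixed ordering, that wins all its comparisons, and let $\hat g=0$ if there is none.

**2.2 THEORETICAL RESULTS.**

**Theorem 2.1.** *Given $\epsilon'>0$, if $\epsilon$ is sufficiently small and $K_1$ sufficiently large then*
$$\lim_{n\to\infty}\ \sup_{f\in\mathcal F}P\Big\{\sup_{x\in\mathcal I}|\hat g(x)-g(x)|>n^{-\rho+\epsilon'}\Big\}=0.$$

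Theorem 3.1 will show that $\rho$ cannot be increased. To describe it further when $k<m$, put
$$\kappa=\frac{(m+\gamma)p}{1+q},\qquad M=m-\kappa.$$
Then (2.2) is equivalent to
$$\Lambda=\frac{2M(m+\gamma)}{M+\gamma}=\frac{\alpha_1+1+2\gamma}{1+\gamma/M}. \tag{2.3}$$
From now on $\Lambda_0$ is evaluated at $\alpha=\alpha_1$, and $A=\pi/(\alpha_1+1+2\gamma)$.

**Theorem 2.2.** *Suppose that $\Delta<\lceil(\alpha_1-1)/2\rceil$.*

*(i) We have $k<M<m$, and so $\Lambda_0<\Lambda<\alpha_1+1$.*

*(ii) If also $\Delta\le(\alpha_1-1)/2$, then $M=\mathbb EJ$.*

*(iii) Put $G_0=\log[\sin\{A(1+2\gamma)\}/\sin A]$ and $r=A^{-1}\sin(2A\gamma)$. As $\Delta\to0$ with $\alpha_1>1$ and $\gamma$ fixed,*
$$M=1+\frac{G_0}{\log(4r/\Delta)-G_0}+O(\Delta).$$

Remark 2.1: *Meaning of the strip.* A point $z$ represents the function $u^{\alpha_1-z}$. The segment $E$ consists of the powers that the model allows. Powers to the left of $\mathcal S$ can be absorbed into the remainder in (2.1). To the right of $\mathcal S$, the relative perturbation $u^{-z}$ is not square integrable against $u^{\alpha_1}du$ near zero. A shift of the boundary differentiates a power, and so takes $z$ to $z+1$.

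Remark 2.2: *Limitations.* The estimator uses $\alpha_0,\alpha_1,\gamma,\tau$ and $C$, and we make no claim about its computational cost. We do not determine the factor $n^{o(1)}$ in the minimax rate.

**2.3 NUMERICAL ILLUSTRATION.** Take $\alpha_1=5$ and $\gamma=2$. The three middle entries below come from Theorem 2.2(iii), with the $O(\Delta)$ term dropped.

| $\Delta$ | $\to0$ | $10^{-6}$ | $10^{-4}$ | $10^{-2}$ | $\ge2$ |
|---|---|---|---|---|---|
| $1/\Lambda$ | 0.300 | 0.286 | 0.280 | 0.267 | 0.167 |

Thus fluctuations of $0.01$ in the sharpness remove about a quarter of the gain in $1/\Lambda$ that extrapolation offers.

## 3. LOWER BOUND TO THE CONVERGENCE RATE

**Theorem 3.1.** *For every $x_0\in\mathcal I$ and $\epsilon'>0$,*
$$\liminf_{n\to\infty}\ \inf_{\tilde g}\ \sup_{f\in\mathcal F}P\{|\tilde g(x_0)-g(x_0)|>n^{-\rho-\epsilon'}\}\ge\tfrac12,$$
*where $\tilde g$ ranges over all estimators. This remains true if $X$ is known to be uniform.*

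The same arguments settle the univariate problem.

**Theorem 3.2.** *Let $Y_1,\dots,Y_n$ be independent with densities $\ell_i(g-y)$, where $g\in[-C,C]$ is a number and the $\ell_i$ are unknown probability densities in $\mathcal L$. For estimation of $g$, the bounds of Theorems 2.1 and 3.1 hold with $\rho=1/\Lambda$. In particular, the sample maximum attains the minimax exponent if and only if $\Delta\ge\lceil(\alpha_1-1)/2\rceil$.*

Both the upper and the lower bounds depend on one potential, which we construct first. Assume until Lemma 3.3 that $k<m$. For real $s\in\mathcal S$, the function
$$b_s(z)=\frac{\sin\{A(z-s)\}}{\sin\{A(z+s+2\gamma)\}}$$
maps $\mathcal S$ conformally onto the unit disc, and $G(z,s)=-\log|b_s(z)|$ is the Green function of $\mathcal S$. For real arguments $G$ is symmetric, and decreases as either argument moves away from the other. Moreover,
$$G(x+iy,s)\le G(x,s),\qquad G(\cdot,s)\text{ is strictly convex on }(s,m]. \tag{3.1}$$
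The first assertion follows from $|\sin(x+iy)|^2=\sin^2x+\sinh^2y$. For the second, the second derivative is $A^2[\sin^{-2}\{A(x-s)\}-\sin^{-2}\{A(x+s+2\gamma)\}]$, which is positive because $|b_s(x)|<1$. The standard potential theory used below may be found in Ransford (1995).

Put $t=1-\kappa/(m-k)$ and $H(x)=(x-m)_+-\kappa\chi(x)$. Thus $H$ vanishes up to $m$, has slope $t$ on $[m,2m-k]$ and slope $1$ thereafter, and $H(2m)=M$. For the particle started at $z$, define
$$V(z)=\mathbb E_z\{J-H(R)\},\qquad\operatorname{Re}z\ge-\gamma.$$
In particular, $V(z)=-H(\operatorname{Re}z)$ outside $\mathcal S$.

**Lemma 3.1.** *We have $0<t<1$ and $V(0)=M=k+t(m-k)$. Furthermore:*

*(a) $V$ is continuous, and is superharmonic on $\operatorname{Re}z>-\gamma$. In $\mathcal S$ it equals $\int G(z,s)\,\lambda(ds)$, for a nonzero, finite, atomless measure $\lambda$ on $E$.*

*(b) $V(x)\le1+V(x+1)$ for $x\ge0$, with equality on $E$.*

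*(c) $V(x)\le t(m-x)$ for $x\ge k$, with equality at $k$.*

*(d) For $s\in E$, both $V(s)\le m-s+\kappa\chi(\Delta+1)$ and $V(s)\le M-2H(m+s/2)\le M$.*

*Proof.* Let $\pi_j(z)=P_z(J\ge j)$. Then $\pi_{j+1}$ vanishes outside $\mathcal S$, and solves the Dirichlet problem in $\mathcal S\setminus E$ with data $\pi_j(s+1)$ on $E$ and zero on $\partial\mathcal S$. All boundary points are regular, so each $\pi_j$ is continuous. Off $E$ we have $\pi_1<1$, and at most $k$ jumps take a point of $E$ out of $E$. Hence $\sup\pi_{k+1}=\max_E\pi_{k+1}<1$. By the strong Markov property, $\sup\pi_j\to0$ geometrically.

The real part of the position, minus the number of jumps so far, is a martingale dominated by a constant plus $J$. So $\mathbb E_zJ=\mathbb E_zR-\operatorname{Re}z$, which gives
$$V(z)=m-\operatorname{Re}z-(m+\gamma)P_z(R=-\gamma)+\kappa\,\mathbb E_z\chi(R). \tag{3.2}$$
Therefore $V(0)=m-\kappa(1+q)+\kappa q=M$. Equality in (b) on $E$ is immediate from the definition of $V$, and it gives $V(k)=M-k=t(m-k)$.

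For a particle started in $\mathcal S$ we have $H(R)\le(\Delta+1-m)_+<1$, and $H(R)=0$ if $J=0$. Since $E$ is hit with positive probability, $V>0$ in $\mathcal S$. Hence $t>0$. The particle started at $0$ jumps to $k\in\mathcal S\setminus E$, so $p>0$ and $t<1$. In particular $H$ is convex, with slopes in $[0,1]$.

For superharmonicity we use iteration. Let $V_0(z)=-H(\operatorname{Re}z)$. Let $V_{j+1}$ equal $V_0$ outside $\mathcal S$, equal $1+V_j(s+1)$ at $s\in E$, and be the bounded solution of the resulting Dirichlet problem in $\mathcal S\setminus E$. By induction each $V_j$ is continuous, and in $\mathcal S$
$$0\le V_j\le V,\qquad V-V_j\le\pi_j\sup_{\mathcal S}V.$$
So $V_j\to V$ uniformly.

Suppose that $V_j$ is superharmonic on $\operatorname{Re}z>-\gamma$, as $V_0$ is. Then $1+V_j(z+1)$ is superharmonic in $\mathcal S$, nonnegative on $\partial\mathcal S$, and equal to $V_{j+1}$ on $E$. By the minimum principle for bounded functions,
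$$V_{j+1}(z)\le1+V_j(z+1),\qquad z\in\mathcal S. \tag{3.3}$$
Thus at each point of $E$ the function $V_{j+1}$ is touched from above by a superharmonic function, and inherits its mean value inequality. So $V_{j+1}$ is superharmonic in $\mathcal S$. By the Riesz decomposition it is the Green potential of a finite measure on $E$. Now (3.1) gives, for $k\le x\le m$,
$$V_{j+1}(x+iy)\le V_{j+1}(k)\,\frac{m-x}{m-k}\le t(m-x). \tag{3.4}$$
Also $-H(x)\le t(m-x)$ for $x\ge m$. Hence $V_{j+1}$ is touched from above along the line $\operatorname{Re}z=m$ by a harmonic function, and is superharmonic there too. This completes the induction.

Letting $j\to\infty$ proves (a); the measure has no atoms because $V$ is bounded in $\mathcal S$. Parts (b) and (c) follow from (3.3), (3.4) and the bounds on the slopes of $H$. The first inequality in (d) follows from (3.2), and implies $V(s)\le M-(s-2\kappa)$. By (b) and (c), also $V(s)\le k+V(s+k)\le M-ts$. Since $2H(m+s/2)=\max(ts,\,s-2\kappa)$, the rest of (d) follows. ∎

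*Proof of Theorem 2.2.* Part (i) follows from $0<t<1$ and (2.3). In (ii) we have $R\le m$, so $M=V(0)=\mathbb EJ$. For (iii), if $\Delta$ is small and $s\in E$ then
$$1=V(s)-V(s+1)=\int\Big\{\log\frac r{|s-s'|}-G_0+O(\Delta)\Big\}\lambda(ds').$$
Integrate in $s$ against the arcsine law of $E$, whose logarithmic potential equals $\log(4/\Delta)$ on $E$. This gives $1/\lambda(E)=\log(4r/\Delta)-G_0+O(\Delta)$. Finally, $M=1+V(1)=1+\lambda(E)\{G_0+O(\Delta)\}$. ∎

From here on, $\delta=e^{-L}$ with $L\to\infty$. All $o(1)$ terms are uniform in the other variables over their stated ranges. Choose nodes $0=s_0<s_1<\dots<s_N\le\Delta$ with $\lambda[s_{j-1},s_j]=1/L$ and $N=\lfloor L\lambda(E)\rfloor$, taking each as small as possible. The next lemma imitates a general power by powers that the model allows.

**Lemma 3.2.** *For $0<x<m$ there are real numbers $c_j(x)$ such that $|c_j(x)|\le\delta^{V(x)-V(s_j)-o(1)}$ and, for all $v>0$,*
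$$\Big|v^{-x}-\sum_{j=0}^Nc_j(x)v^{-s_j}\Big|\le\delta^{V(x)-o(1)}\max(v^{-m},v^\gamma).$$

*Proof.* We may assume that $x$ is not a node. Put $B=\prod_jb_{s_j}$ and $B_j=B/b_{s_j}$. For $l\ne j$, monotonicity shows that $G(s_j,s_l)\le L\int G(s_j,s)\,\lambda(ds)$, the integral being over the gap adjacent to $s_l$ on the side of $s_j$. These gaps are distinct, so
$$|B_j(s_j)|\ge\delta^{V(s_j)}.$$
The measure with mass $1/L$ at each $s_l$, $l\ne j$, has distribution function within $2/L$ of that of $\lambda$. The truncated kernel $\min(G,K)$ is continuous on $[0,m]\times E$. By Dini's theorem, its integral against $\lambda$ increases to $V$ uniformly on $[0,m]$ as $K\to\infty$. It follows that
$$|B(x)|\le|B_j(x)|\le\delta^{V(x)-o(1)}.$$

Now integrate $v^{-z}b_x'(z)/\{b_x(z)B(z)\}$ around $\partial\mathcal S$. The integrand decays exponentially at both ends of the strip. On $\partial\mathcal S$ we have $|b_x|=|B|=1$ and $\int|b_x'|\,|dz|=2\pi$. The residue theorem therefore yields
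$$\Big|v^{-x}-\sum_jc_j(x)v^{-s_j}\Big|\le|B(x)|\max(v^{-m},v^\gamma),\qquad c_j(x)=-\frac{B(x)\,b_x'(s_j)}{b_x(s_j)\,B'(s_j)}.$$
Here $|b_x(s_j)|=|b_{s_j}(x)|$, and $|b_x'(s_j)|\le|b_{s_j}'(s_j)|$ by the Schwarz–Pick lemma. Hence $|c_j(x)|\le|B_j(x)/B_j(s_j)|$. ∎

Write $\mathrm{Hel}^2(f_0,f_1)=\int(\sqrt{f_0}-\sqrt{f_1})^2$.

**Lemma 3.3.** *Let $\epsilon>0$. Whether or not $k<m$, for all small $\theta>0$ there are finite mixtures $\ell_0^\theta,\ell_1^\theta$ of probability densities in $\mathcal L$, with weights and components Borel in $\theta$, such that*
$$\mathrm{Hel}^2\{\ell_0^\theta,\ \ell_1^\theta(\cdot+\theta)\}\le\theta^{\Lambda-\epsilon}.$$

*Proof.* We specify $\ell_0^\theta(u)$ and $\ell_1^\theta(u+\theta)$ for $u\le1$. Their components will have leading coefficient $a_0\{1+o(1)\}$, where $a_0=\min(1,\alpha_0+1)/4$, and hence mass at most $\frac12$ on $u\le1$. The remaining mass of each component is spread uniformly over $1<u\le2$. By the Cauchy–Schwarz inequality this increases $\mathrm{Hel}^2$ by at most a constant factor. So only $u\le1$ need be considered.

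*Case I: $k\ge m$.* Take
$$\ell_1^\theta(u+\theta)=a_0(u+\theta)_+^{\alpha_1},\qquad\ell_0^\theta(u)=a_0\sum_{0\le i<m}\binom{\alpha_1}{i}\theta^iu_+^{\alpha_1-i}.$$
The coefficients are positive, and $i\le k-1\le\Delta$. So $\ell_0^\theta$ is a mixture of the required kind. Both functions have mass $O(\theta^{2m})$ on $u\le\theta$. For $u>\theta$ they differ by at most $Ku^{\alpha_1}(\theta/u)^m$. Hence $\mathrm{Hel}^2\le K\theta^{2m}\log(1/\theta)$, and here $2m=\Lambda$.

*Case II: $k<m$.* If $\Delta+1\le m$, put $x^*=m$ and $s^*=0$. Otherwise put $x^*=\min(\Delta+1,\,2m-k)$ and $s^*=x^*-k$. In both cases
$$s^*\in E,\qquad 2(x^*-m)\le s^*,\qquad V(s^*)=M-ts^*.$$
In the second case the last identity holds because $V(s^*)=k+V(x^*)$.

Let $\mathcal T=\{s_0,\dots,s_N\}\cup\{s^*\}$ and $\nu_s=\delta^{M-V(s)}$. Then $\nu_s\le\nu_0=1$. Fix a small $\xi>0$, put $\eta=\delta^{1+\xi}$, and define
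$$F_1(v)=\sum_{s\in\mathcal T}\nu_s(v+\eta)_+^{\alpha_1-s}.$$
The terms $s=0$ and $s=s^*$ show that
$$F_1(v)\ge v^{\alpha_1}\max\{1,(\delta^t/v)^{s^*}\},\qquad v>0. \tag{3.5}$$
With $i(s)=\lceil m-s\rceil$, write
$$\nu_s(v+\eta)^{\alpha_1-s}=\nu_sv^{\alpha_1-s}+\sum_{1\le i<i(s)}\nu_s\binom{\alpha_1-s}{i}\eta^iv^{\alpha_1-s-i}+r_s(v). \tag{3.6}$$

Consider first the remainder. Put $x=\min\{s+i(s),x^*\}\in[m,x^*]$. Then
$$V(s)\le x-s-t(x-m).$$
This follows from Lemma 3.1(b) if $x=s+i(s)$. If $x=x^*$ it follows from Lemma 3.1(d), because $\kappa\chi(\Delta+1)=(1-t)(x^*-m)$. Hence, for $v\ge\delta$,
$$|r_s(v)|\le K\nu_sv^{\alpha_1-s}(\delta/v)^{x-s}\le K\delta^Mv^{\alpha_1-m}(\delta^t/v)^{x-m}.$$
Since $0\le2(x-m)\le s^*$, we deduce from (3.5) that
$$r_s(v)^2/F_1(v)\le K\delta^{2M}/v,\qquad v\ge\delta. \tag{3.7}$$

Next consider the middle terms of (3.6), which number $O(L)$ in all. By Lemma 3.1(b), the coefficient of $v^{\alpha_1-s-i}$ is $O(\delta^{\xi+M-V(s+i)})$. Apply Lemma 3.2 to each term, with $x=s+i$. This writes their total as
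$$\sum_jo(\nu_{s_j})\,v^{\alpha_1-s_j}+e(v),\qquad|e(v)|\le\delta^{M+\xi/2}v^{\alpha_1}\max(v^{-m},v^\gamma).$$
So there are constants $\mu_s=\nu_s\{1+o(1)\}$ for which the function
$$F_0(v)=\sum_{s\in\mathcal T}\mu_sv_+^{\alpha_1-s}+e(v)1(v>1)$$
satisfies $F_1-F_0=\sum_sr_s+e\,1(v\le1)$ on $v>0$. By (3.7),
$$(F_1-F_0)^2/F_1\le KL^2\delta^{2M}/v,\qquad v\ge\delta. \tag{3.8}$$
Also $V(s)\le m-s+\kappa=2m-s-M$, so
$$\int_{v\le\delta}(F_0+F_1)\,dv\le K\sum_s\nu_s\delta^{2m-s}\le KL\delta^{2M}. \tag{3.9}$$

Finally we rescale. Put $\omega=\delta^{M/\gamma}$, $\theta=\omega\eta$ and $W=\sum_s\nu_s\omega^s\ge1$, and take
$$\ell_0^\theta(u)=a_0W^{-1}\omega^{\alpha_1}F_0(u/\omega),\qquad\ell_1^\theta(u+\theta)=a_0W^{-1}\omega^{\alpha_1}F_1(u/\omega).$$
Apart from the term in $e$, these are mixtures of exact powers with exponents in $[\alpha_0,\alpha_1]$ and leading coefficient $a_0\{1+o(1)\}$. The term in $e$ is bounded by $a_0W^{-1}\delta^{\xi/2}u^{\alpha_1+\gamma}$. We assign it to the component $s=0$, whose weight is $\{1+o(1)\}/W$. That component remains nonnegative and satisfies (2.1).

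Integrating (3.8) up to $v=1/\omega$ and adding (3.9), we obtain $\mathrm{Hel}^2\le KL^3\omega^{2m}\delta^{2M}$. As a power of $\theta$, the right-hand side has exponent
$$\frac{2M(m+\gamma)}{M+\gamma(1+\xi)}-o(1).$$
By (2.3), this exceeds $\Lambda-\epsilon$ if $\xi$ is small. ∎

*Proof of Theorem 3.1.* Let $\varphi_0\ge0$ be smooth and compactly supported, with $\varphi_0(0)=1$. Put $g_0=0$ and $g_1(x)=ch^\tau\varphi_0\{(x-x_0)/h\}$. Both curves are admissible if $c$ is small. With $\theta=g_1(x)$, define
$$f_0(x,y)=\ell_0^\theta(-y),\qquad f_1(x,y)=\ell_1^\theta(\theta-y),$$
using one fixed density from $\mathcal L$ for both when $\theta=0$. By Lemma 3.3, $\mathrm{Hel}^2(f_0,f_1)\le Kh^{d+\tau(\Lambda-\epsilon)}$. Take $\epsilon<\Lambda/2$ and $h=n^{-1/\{d+\tau(\Lambda-2\epsilon)\}}$. The total variation distance between $f_0^{\otimes n}$ and $f_1^{\otimes n}$ then tends to zero.

The densities $f_j$ need not belong to $\mathcal F$, but they can be imitated by priors on $\mathcal F$. Divide $\mathcal I$ into $n^3$ cells of equal volume, and attach an independent uniform random variable to each. At every $x$, use the variable of its cell to select one component of the mixture $f_j(x,\cdot)$, with the correct probabilities. Each realization is a member of $\mathcal F$ with support curve $g_j$ and uniform $X$.

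With probability at least $1-1/n$ the $X_i$ fall in distinct cells. On that event the law of the sample, averaged over the prior, agrees with $f_j^{\otimes n}$. So the two averaged laws are also at total variation distance $o(1)$. For small $\epsilon$ and large $n$ we have $g_1(x_0)-g_0(x_0)>2n^{-\rho-\epsilon'}$, and the theorem follows. ∎

For the lower bound in Theorem 3.2, take $\theta=n^{-1/(\Lambda-2\epsilon)}$ and select the component $\ell_i$ independently for each $i$.

Remark 3.1: *Exact power laws.* The loss of rate does not come from the remainder in (2.1). Suppose that $\ell(u)=au^\alpha$ on $(0,1]$ is required. Case I above already meets this requirement. In Case II we may take $\omega=1$, so that the term in $e$ disappears. This gives the lower bound with $2M(\gamma)$ in place of $\Lambda$, for every $\gamma$. The upper bound holds with $\Lambda(\gamma)$ for every $\gamma$, and $\Lambda(\gamma)/\{2M(\gamma)\}\to1$ as $\gamma\to\infty$. Hence the minimax exponent is obtained on replacing $\Lambda$ by
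$$\Lambda_\infty=\sup_\gamma2M(\gamma)=\inf_\gamma\Lambda(\gamma).$$
When $k<m$, this lies strictly between $2$ and $\alpha_1+1$.

## 4. PROOF OF THEOREM 2.1

We first prove Proposition 2.1, treating the same two cases.

*Case I: $k\ge m$.* Take $\psi_\theta(u)=1(u<-\theta/2)-c\,1(u<\theta)$ with $0<c<1$. The two integrals in the proposition are bounded above by
$$-(1-e^{-c})\int_0^{\theta/2}\ell\qquad\text{and}\qquad-(1-e^{c-1})\int_0^{\theta/2}\ell+(e^c-1)\int_0^{3\theta}\ell,$$
respectively. Uniformly over $\mathcal L$ we have $\int_0^\theta\ell\asymp\theta^{\alpha+1}\ge\theta^\Lambda$. A sufficiently small $c$ therefore gives the result.

*Case II: $k<m$.* The score will be built from a function whose Mellin transform has size approximately $\delta^V$.

*Step 1: an analytic function.* By (3.1) and Lemma 3.1, there is $t'<t$ such that $V(x+iy)\le t'(m-x)$ for $(k+m)/2\le x\le m$. Fix $\xi>0$ with $(1+\xi)t'\le t$ and $\xi<\min(1,m-\Delta)$. On $\Omega=\{-\gamma<\operatorname{Re}z<2m+2\}$ define
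$$U(z)=-(1+\xi)V(z)\quad(z\in\mathcal S),\qquad U(z)=H(\operatorname{Re}z)\quad(\operatorname{Re}z\ge m).$$
Near the line $\operatorname{Re}z=m$ we have $U\ge t(\operatorname{Re}z-m)$, with equality on the line. So $U$ is subharmonic in $\Omega$. It is also bounded, uniformly continuous and symmetric under conjugation, and $U(z)\le H(\operatorname{Re}z)$.

Consider the Hilbert space of holomorphic functions $F$ on $\Omega$ with $\|F\|^2=\int_\Omega|F|^2e^{-LU}<\infty$. By symmetry it has an orthonormal basis $\{e_j\}$ that is real on the real axis. Recall that
$$\sum_j|e_j(z)|^2=\sup\{|F(z)|^2:\|F\|\le1\}.$$
The mean value inequality on discs of radius $1/L$ bounds this by $\delta^{-U(z)-o(1)}$, at all points at distance at least $1/L$ from $\partial\Omega$.

For a reverse bound we use the one-point case of the theorem of Ohsawa and Takegoshi (1987): *there is an absolute constant $K$ such that, for each bounded subharmonic $\Phi$ on the unit disc, some holomorphic $F$ satisfies $F(0)=1$ and $\int|F|^2e^{-\Phi}\le Ke^{-\Phi(0)}$.* For $x\in[0,2m+1]$, let $w$ map $\Omega$ conformally onto the disc with $w(x)=0$. Apply the theorem to $\Phi=LU\circ w^{-1}$. The function $(F\circ w)w'$ shows that $\sum_je_j(x)^2\ge c\,\delta^{-U(x)}$.

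Consequently $\Psi(z)=e^{z^2}\sum_je_j(z)^2$ is holomorphic in $\Omega$, and
$$\Psi(x)=\delta^{-U(x)+o(1)}>0,\qquad0\le x\le2m+1, \tag{4.1}$$
$$|\Psi(x+iy)|\le\delta^{-H(x)-o(1)}e^{-y^2},\qquad-\gamma+L^{-1}\le x\le2m+\tfrac32. \tag{4.2}$$

*Step 2: Mellin inversion.* For $v>0$ put
$$\varphi(v)=\frac1{2\pi i}\int_{\operatorname{Re}z=x}\Psi(z)v^{z-2m}dz.$$
This is real, and does not depend on the choice of $x$ in the range of (4.2). For each such $x$ we have $|\varphi(v)|\le\delta^{-H(x)-o(1)}v^{x-2m}$. In particular $\sup|\varphi|\le\delta^{-M-o(1)}$.

Use this bound with $x+L^{-1}$ for $v<1$ and with $x-L^{-1}$ for $v>1$. Since $\alpha_1=2m-1$, we get
$$\int|\varphi(v)|v^{\alpha_1-x}dv\le\delta^{-H(x)-o(1)},\qquad-\gamma+2L^{-1}\le x\le2m+1. \tag{4.3}$$
The same argument at $x=m+s/2$ gives
$$\int\varphi(v)^2v^{\alpha_1-s}dv\le\delta^{-2H(m+s/2)-o(1)},\qquad0\le s\le\alpha_1. \tag{4.4}$$
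By Mellin inversion, $\int\varphi(v)v^{\alpha_1-x}dv=\Psi(x)$.

*Step 3: the effect of a shift.* Now put $\eta=\delta^{1+\xi^2}$. For $s\in E$ let $i(s)=\lceil m-s\rceil$ as before, and define
$$S(s)=\sum_{i=1}^{i(s)}\eta^i\Psi(s+i).$$
By (4.1) and Lemma 3.1(b),
$$\Psi(s)/\{\eta\Psi(s+1)\}=\delta^{\xi\{1-H(s+1)\}-\xi^2+o(1)}.$$
This tends to zero, because $1-H(s+1)\ge\min(1,m-\Delta)>\xi$. Therefore
$$\Psi(s)=o\{S(s)\},\qquad S(s)\ge\delta^{V(s)+\xi M+o(1)}\ge\delta^{(1+\xi)M+o(1)}. \tag{4.5}$$

Put $j_1=i(s)+1$ and $j_2=2m+1-s$. Since $m>1$ we have $j_2\ge\max(j_1,\alpha_1-s)$. So for all real $\zeta$, the function $(1+\zeta)_+^{\alpha_1-s}$ differs from its Taylor polynomial of degree $i(s)$ by at most $K(|\zeta|^{j_1}+|\zeta|^{j_2})$. Take $\zeta=y\eta/v$ with $|y|\le4$, multiply by $\varphi(v)v^{\alpha_1-s}$, and integrate. The slopes of $H$ are at most $1$, and $s+i(s)\ge m$. Hence, by (4.3) and (4.1), the error term with index $j\in\{j_1,j_2\}$ is at most
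$$\eta^j\delta^{-H(s+j)-o(1)}\le(\eta/\delta)^{j-i(s)}\,\delta^{-o(1)}\,\eta^{i(s)}\Psi\{s+i(s)\}=o\{S(s)\}.$$
Thus, uniformly in $s\in E$ and $|y|\le4$,
$$\int\varphi(v)(v+y\eta)_+^{\alpha_1-s}dv=\sum_{i=1}^{i(s)}\binom{\alpha_1-s}{i}y^i\eta^i\Psi(s+i)+o\{S(s)\}. \tag{4.6}$$
These binomial coefficients are bounded above and below by positive constants, since every factor in their numerators exceeds $m-1>0$.

*Step 4: the score.* Put
$$M'=(1+2\xi)M,\qquad\omega=\delta^{M'/\gamma},\qquad\theta=\omega\eta,\qquad\bar\varphi(u)=\varphi(u/\omega)\,1(0<u\le\tfrac12).$$
Let $\ell\in\mathcal L$ have coefficient $a$ and exponent $\alpha=\alpha_1-s$, which is positive in the present case. Write
$$\sigma=a\,\omega^{2m-s}S(s),\qquad I(y)=\int\bar\varphi(u-y\theta)\,\ell(u)\,du.$$

With $\gamma'=\gamma-2/L$, condition (2.1) implies that for all $u$,
$$|\ell(u)\,1(u\le\tfrac12+y\theta)-au_+^\alpha|\le Ku_+^{\alpha+\gamma'}.$$
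Substitute $u=\omega(v+y\eta)$. Then $I(y)/(a\omega^{2m-s})$ differs from the left-hand side of (4.6) by at most
$$K\omega^{\gamma'}\int|\varphi(v)|\,(v^{\alpha+\gamma'}+\eta^\alpha)\,dv\le\delta^{M'-o(1)}=o\{S(s)\}.$$
Here we used (4.5), and (4.3) with $H(s-\gamma')=0$ and $H(\alpha_1)\le\alpha_1-m\le\alpha$. Hence there are constants $0<c_1<c_2$, not depending on $\ell$, such that
$$c_1\sigma\le I(y)\le c_2\sigma\quad(1\le y\le4),\qquad|I(y)|\le\{c_2|y|+o(1)\}\sigma\quad(|y|\le1). \tag{4.7}$$

For the second moment, apply (4.4) at $s$ and at $\alpha_1$, and note that $2H(m+\alpha_1/2)\le2H(m+s/2)+\alpha$. This gives
$$\int\bar\varphi(u-y\theta)^2\ell(u)\,du\le K\omega^{2m-s}\int\varphi(v)^2(v^\alpha+\eta^\alpha)\,dv\le\omega^{2m-s}\delta^{-2H(m+s/2)-o(1)}.$$
By Lemma 3.1(d) and (4.5), the last expression is at most $\sigma\delta^{-(1+\xi)M-o(1)}$.

Now define
$$\psi_\theta(u)=\delta^{M'}\Big\{\bar\varphi(u)-\frac{c_1}{2c_2}\,\bar\varphi(u-2\theta)\Big\}.$$
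By (4.7), the integral $\int\psi_\theta(u-y\theta)\ell(u)\,du$ is at least $c\delta^{M'}\sigma$ for $1\le y\le2$. It is at most $-c\delta^{M'}\sigma$ for $|y|\le c_0$, if $c_0$ is small. In both ranges
$$\int\psi_\theta(u-y\theta)^2\ell(u)\,du=o(\delta^{M'}\sigma),\qquad\sup|\psi_\theta|\to0.$$
Since $e^x-1\le x+x^2$ for $|x|\le1$, both integrals in Proposition 2.1 are eventually at most
$$-c\,\delta^{M'}\sigma\le-\omega^{2m}\delta^{2M'}=-\theta^{\Lambda'},\qquad\Lambda'=\frac{2M'(m+\gamma)}{M'+\gamma(1+\xi^2)}.$$
By (2.3), $\Lambda'\to\Lambda$ as $\xi\to0$. This proves Proposition 2.1. ∎

*Completion of the proof of Theorem 2.1.* By Taylor's theorem, each cube $Q$ has a candidate $P^*$ with $\sup_Q|g-P^*|\le K_0h^\tau$, where $K_0$ does not depend on $f$. Consider a comparison of $P$ and $P'$ in which one of the two is $P^*$. Note that
$$P(X_i)-Y_i=\{g(X_i)-Y_i\}-\vartheta(X_i),\qquad\vartheta=g-P.$$
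If $K_1$ is large, then on $Q'$ we have $|\vartheta|\le c_0\theta$ when $P^*=P$, and $\theta\le\vartheta\le2\theta$ when $P^*=P'$.

Suppose that $\theta\le\theta_0$. Apply Proposition 2.1 to each $\ell_x$ and integrate over $x\in Q'$. Then $\mathbb Ee^{T}$ in the first case, and $\mathbb Ee^{-T}$ in the second, is at most
$$(1-ch^d\theta^{\Lambda+\epsilon})^n\le\exp\{-cnh^{d+\tau(\Lambda+\epsilon)}\}\le\exp(-ch^{-\tau\epsilon}).$$
By Markov's inequality this bounds the probability that $P^*$ loses.

Suppose that $\theta>\theta_0$. In the first case $P^*$ almost surely wins. In the second it loses only if no observation over $Q'$ lies within $\theta_0/2$ of the curve. That has probability at most $\exp(-cnh^d)$.

The total number of comparisons is polynomial in $n$. So with probability tending to one, uniformly over $\mathcal F$, each $P^*$ wins all its comparisons. On that event every candidate that wins all its comparisons is within $K_1h^\tau$ of $P^*$, and hence
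$$\sup_{\mathcal I}|\hat g-g|\le(K_0+K_1)h^\tau.$$
For small $\epsilon$ and large $n$, this is less than $n^{-\rho+\epsilon'}$. ∎

The upper bound in Theorem 3.2 follows in the same way. The candidates are constants on a grid of spacing $n^{-1/(\Lambda+2\epsilon)}$, and Proposition 2.1 is applied to each $\ell_i$. The last assertion of that theorem follows from (2.2) and Theorem 2.2(i), since the worst-case error of the sample maximum is of exact order $n^{-1/(\alpha_1+1)}$.
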